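# The Number of Distinct Weights Needed in Weighted ℓ_p-Minimization with Many Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $\ell_p$ $(0<p\le1)$ minimization can assign a separate weight to each of many disjoint support estimates. We determine how many distinct positive weights are needed, in the worst case over all measurement matrices, for noiseless recovery of $k$-sparse signals. Recovery is required to be uniform over all estimates of prescribed sizes and positive accuracies. If the exponent is kept fixed, the answer is exactly $k$. If the exponent may be lowered by a fixed factor, or if the given weights have a null space constant bounded away from one, the answer has order $\log k$. With both relaxations, the exponent being lowered from $q$ to $p$, it is $(1+o(1))\log\log k/\log(q/p)$. The reduced weights do not depend on the matrix.

**Key Words:** Compressed sensing, weighted $\ell_p$ minimization, prior support information, null space property, quantization of weights.

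**AMS Subject Classifications:** 90C26, 94A12, 94A20

## 1 Introduction

The aim of compressed sensing [1, 4] is to reconstruct a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from the measurements
$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n},\quad m<n. \tag{1.1}$$
Often one has estimates of where the nonzero entries lie. They can be exploited by giving small weights to the likely positions and solving
$$\min_{z\in\mathbb R^n}\ \|z\|_{p,\mathrm w}^p=\sum_{i=1}^n \mathrm w_i|z_i|^p\quad\text{subject to}\quad \Phi z=y, \tag{1.2}$$
where $0<p\le 1$. For one estimate this method was studied in [7, 13, 16] with $p=1$ and in [8, 10] with $p<1$. Several estimates, each with its own weight, were treated in [14, 15] for $p=1$, and by Ge, Chen, Ge and Li [9] for all $p$.

The known results disagree on the usefulness of many weights. For Gaussian matrices and $p=1$, the weights computed in [3, 5] take a different value for each accuracy. On the other hand, the main constant in the restricted isometry conditions of [9, 15] is always minimized by weights in $\{0,1\}$.

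This paper asks how many different weights are really needed, and whether a smaller exponent can take their place. As in [9], we consider guarantees that depend on the estimates only through their sizes and accuracies, and not through their positions. We assume that the estimates are disjoint, and that they and the complement of their union have positive accuracy.

Suppose that weighted $\ell_q$-minimization succeeds with some weights and with null space constant $\theta$. Here $\theta=1$ means exact recovery and $\theta<1$ gives stable recovery. The table shows the worst-case number of distinct positive weights that weighted $\ell_p$-minimization then needs for exact recovery with the same matrix. The parameters $p,q,\theta$ are fixed and $k\to\infty$.

| | $\theta=1$ | $\theta<1$ |
|---|---|---|
| $p=q$ | exactly $k$ | of order $\log k$ |
| $p<q$ | of order $\log k$ | $(1+o(1))\dfrac{\log\log k}{\log(q/p)}$ |

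The upper bounds require no isometry or randomness assumption, and they do not depend on $n$ or on the number of estimates. We are not aware of earlier bounds of this kind for general matrices.

Section 2 recalls the closest earlier results. Section 3 contains the definitions and the main theorems, which are proved in Section 4.

## 2 Known results for a single weight

Let $\mathrm w_i=\omega\in[0,1]$ on one estimate $\widetilde T\subseteq[n]=\{1,\dots,n\}$, and let $\mathrm w_i=1$ elsewhere. Mansour and Saab characterized uniform recovery and compared different weights for an arbitrary matrix.

**Theorem 2.1** ([13, Theorem 4 and Proposition 10])**.** *Let $p=1$ and $s\le k$. Every $k$-sparse $x$ is the unique solution of (1.2), for every $\widetilde T$ with $|\widetilde T\,\triangle\operatorname{supp}x|\le s$, if and only if there is $C<1$ such that*
$$\omega\|h_T\|_1+(1-\omega)\|h_S\|_1\le C\|h_{T^c}\|_1\qquad(h\in\ker\Phi,\ |T|\le k,\ |S|\le s).$$
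*If this condition holds for $\omega$, it holds for every weight in $[0,\omega]$.*

Thus the weight $0$ suffices for a single estimate that is at least half correct. As for the exponent, Gribonval and Nielsen [11] showed that uniform recovery by unweighted $\ell_q$-minimization implies uniform recovery by $\ell_p$-minimization for $p<q$. Herzet, Soussen, Idier and Gribonval [12] obtained such an ordering for weights in $\{0,1\}$.

With several estimates, the condition in [9, Theorem 3.1] involves a constant $\gamma_L$ that is affine in the ordered weights $1\ge\omega_1\ge\dots\ge\omega_L\ge0$. It is therefore smallest at weights in $\{0,1\}$. Needell, Saab and Woolf made this observation for $p=1$, and pointed out that it does not identify the best weights for recovery [15, Remark 10]. Our proofs do not depend on the results of this section.

## 3 The number of weights under many support priors

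Let $\widetilde T_1,\dots,\widetilde T_L\subseteq[n]$ be disjoint estimates of a set $T$, and let $\widetilde T_0$ be the complement of their union. Put
$$a_j=|\widetilde T_j\cap T|,\qquad b_j=|\widetilde T_j\setminus T|,\qquad \alpha_j=\frac{a_j}{a_j+b_j}\qquad(0\le j\le L).$$
We call $P=(a_j,b_j)_{j=0}^L$ the *profile*, $k=\sum_j a_j$ its *sparsity*, and $(T,\widetilde T_0,\dots,\widetilde T_L)$ a *configuration* of type $P$. The numbers $\alpha_j$ are the accuracies.

Throughout the paper $a_j\ge1$ for all $j$. Signals may be supported on any subset of $T$, so this only means that no set $\widetilde T_j$ is known with certainty to miss the support.

A vector $\omega\in[0,\infty)^{L+1}$ defines weights by $\mathrm w_i=\omega_j$ for $i\in\widetilde T_j$. We write $\#\omega$ for the number of distinct positive values of $\omega$. Up to scaling, $\#\omega=1$ means that the weights lie in $\{0,1\}$.

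**Definition 3.1.** *Let $0<p\le1$ and $0<\theta\le1$. The vector $\omega$ is $(p,\theta)$-admissible for $\Phi$ and $P$ if*
$$\|h_T\|_{p,\mathrm w}^p<\theta\,\|h_{T^c}\|_{p,\mathrm w}^p \tag{3.1}$$
*for every nonzero $h\in\ker\Phi$ and every configuration of type $P$.*

This is the usual null space property (cf. [6, Chapter 4]). If $x+h$ is feasible in (1.2) and its objective value is at most that of $x$, then
$$\|h_{T^c}\|_{p,\mathrm w}^p\le\|h_T\|_{p,\mathrm w}^p+2\|x_{T^c}\|_{p,\mathrm w}^p .$$
So $(p,1)$-admissibility implies that, in every configuration, every $x$ supported in $T$ is the unique solution of (1.2). The converse follows by comparing $h_T$ with $-h_{T^c}$. For $\theta<1$, any $x$ and any minimizer $\hat x$, one also obtains
$$\|\hat x-x\|_{p,\mathrm w}^p\le\frac{2(1+\theta)}{1-\theta}\|x_{T^c}\|_{p,\mathrm w}^p .$$

**Definition 3.2.** *For $0<p\le q\le1$ and $0<\theta\le1$, let $W(k;p,q,\theta)$ be the least integer $W$ with the following property. For all $m<n$, all $\Phi\in\mathbb R^{m\times n}$ and all profiles of sparsity at most $k$, if some vector is $(q,\theta)$-admissible, then some $\omega$ with $\#\omega\le W$ is $(p,1)$-admissible.*

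We call $\omega$ *monotone* if $\omega_j$ is a nonincreasing function of $\alpha_j$ that vanishes for $\alpha_j\ge1/2$. Let $J(P)$ be the number of distinct values below $1/2$ among $\alpha_0,\dots,\alpha_L$. The first theorem treats the case in which nothing is relaxed.

**Theorem 3.1.** *Let $0<p\le1$.*

*(a) If some vector is $(p,\theta)$-admissible for $\Phi$ and $P$, where $0<\theta\le 1$, then so is a monotone vector. In particular, $J(P)$ distinct positive weights suffice.*

*(b) Fix $a_0$ and $(a_j,b_j)_{j=1}^L$. For every sufficiently large $b_0$ there is a matrix for which $(p,1)$-admissible vectors exist, and all of them satisfy $\#\omega\ge J(P)$.*

*Consequently $W(k;p,p,1)=k$.*

Either of the two relaxations reduces this number to the order $\log k$.

**Theorem 3.2.** *Let $k\ge1$.*

*(a) If $0<p\le1$ and $0<\theta<1$, then*
$$\frac{\theta}{128}\log_2k\le W(k;p,p,\theta)\le1+\frac{\log k}{\log(1/\theta)}.$$

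*(b) If $0<p<q\le1$, then*
$$\frac{p}{24q}\log_2k\le W(k;p,q,1)\le1+\frac{2\log k}{\log(q/p)}.$$

The upper bound in (b) immediately extends the ordering of exponents in [11, 12] to arbitrarily many weights.

**Corollary 3.1.** *If some vector is $(q,1)$-admissible for $\Phi$ and a profile of sparsity $k$, then some vector is $(p,1)$-admissible for each $0<p<q$. For $p<q/k^2$ it can be chosen with entries in $\{0,1\}$.*

Our main result shows that the two relaxations together gain a second logarithm, and it gives the exact leading constant.

**Theorem 3.3.** *If $0<p<q\le1$ and $0<\theta<1$, then*
$$\lim_{k\to\infty}\frac{W(k;p,q,\theta)}{\log\log k}=\frac1{\log(q/p)} .$$
*The upper bound remains valid if the reduced weights are required to be $(p,\theta')$-admissible, for any fixed $\theta'\in(\theta,1]$.*

**Remark 3.1.** In all the upper bounds the reduced weights are monotone. They are constructed from the profile, the given weights and $p,q,\theta,\theta'$, without reference to $\Phi$. If $\widetilde T_0$ has the lowest accuracy, they can be scaled so that $\omega_0=1$ and all other weights lie in $[0,1]$, as in [9].

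**Remark 3.2.** Uniformity over the positions of the estimates is essential to the question. For one fixed partition, rescaling the columns of $\Phi$ turns any positive weights into any others. The theorems concern global minimizers of (1.2) and noiseless data. We do not determine the best constants in Theorem 3.2.

## 4 Proofs of the main results

### 4.1 Layer representation and technical lemmas

For $g\in[0,\infty)^n$ let $N_g(t)=|\{i:g_i>t\}|$, and for real $u,s\ge0$ put
$$H_u(g)=\int_0^\infty\min\{N_g(t),u\}\,dt,\qquad R_s(g)=\int_0^\infty(N_g(t)-s)_+\,dt. \tag{4.1}$$
For integers $u$ and $s$, these are the sum of the $u$ largest entries and the sum of all but the $s$ largest entries. Powers of vectors are taken entrywise, so $N_{g^r}(t^r)=N_g(t)$.

We decompose the weights into level sets, as in the cone constraints of [9, 15]. For $I\subseteq\{0,\dots,L\}$ let
$$u(I)=\sum_{j\notin I}a_j,\qquad s(I)=k+\sum_{j\in I}b_j .$$
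Let $v_1<v_2<\cdots$ be the positive values of $\omega$, and let $v_0=0$. The $\#\omega$ sets $I^{(l)}=\{j:\omega_j<v_l\}$ are the *layers* of $\omega$. Define
$$D^\theta_\omega(g)=\sum_l(v_l-v_{l-1})\Big(\theta R_{s(I^{(l)})}(g)-H_{u(I^{(l)})}(g)\Big). \tag{4.2}$$

**Lemma 4.1.** *The number $D_\omega^\theta(g)$ is the minimum of $\theta\sum_{i\notin T}\mathrm w_ig_i-\sum_{i\in T}\mathrm w_ig_i$ over all configurations of type $P$. Hence $\omega$ is $(p,\theta)$-admissible if and only if $D^\theta_\omega(|h|^p)>0$ for all nonzero $h\in\ker\Phi$.*

*Proof.* We have $\mathrm w=\sum_l(v_l-v_{l-1})\mathbf 1_{\{\mathrm w\ge v_l\}}$. The set $\{\mathrm w\ge v_l\}$ has $u(I^{(l)})$ elements in $T$ and $n-s(I^{(l)})$ elements outside $T$. So (4.2) is a lower bound. To attain it, sort $g$ in decreasing order, let $T$ be the first $k$ positions, and arrange the weights decreasingly on $T$ and increasingly on $T^c$. □

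Let $J=J(P)$, and let $1<\lambda_1<\dots<\lambda_J$ be the distinct ratios $b_j/a_j$ that exceed $1$. Put $I_i=\{j:b_j/a_j<\lambda_i\}$ for $i\le J$, and $I_{J+1}=\{0,\dots,L\}$. The *vertices* $(u_i,s_i)=(u(I_i),s(I_i))$ satisfy
$$k\ge u_1>\dots>u_{J+1}=0,\qquad k\le s_1<\dots<s_{J+1}=n,\qquad s_{i+1}-s_i=\lambda_i(u_i-u_{i+1}). \tag{4.3}$$
They trace the receiver operating characteristic of the prior.

A *mixture* is a vector $\nu\in[0,\infty)^J$, and its *atoms* are the indices with $\nu_i>0$. We identify $\nu$ with the monotone weights $\omega_j=\sum_{i:\,j\notin I_i}\nu_i$. Then $\#\omega$ is the number of atoms, and
$$D^\theta_\nu=\theta R_\nu-H_\nu,\qquad\text{where}\quad R_\nu=\sum_i\nu_iR_{s_i},\quad H_\nu=\sum_i\nu_iH_{u_i}.$$
The next lemma is an argument of Neyman–Pearson type.

**Lemma 4.2.** *For every $\omega$ there is a mixture $\nu$ with at most $2\,\#\omega$ atoms such that $D^\theta_\omega(g)\le D^\theta_\nu(g)$ for all $g$ and all $0<\theta\le1$.*

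*Proof.* Let $f_{u,s}(N)=\theta(N-s)_+-\min\{N,u\}$. Note that $f_{u_{J+1},s_{J+1}}=0$ on $[0,n]$. By (4.1), it suffices to bound $f_{u,s}$, where $(u,s)=(u(I),s(I))$, by a convex combination of the functions belonging to at most two vertices. For $\lambda\ge1$ we have
$$s+\lambda u\ge k+\sum_j\min\{b_j,\lambda a_j\}. \tag{4.4}$$

Suppose first that $u\ge u_1$. For $\lambda=1$ the right side of (4.4) is $s_1+u_1$, so $(s_1-s)_+\le u-u_1$. This gives $f_{u,s}(N)\le f_{u_1,s_1}(N)$ for $N\ge k$. For $N\le k$ the same inequality follows from $u\ge u_1$.

Otherwise $u=\tau u_i+(1-\tau)u_{i+1}$ for some $i\le J$ and $\tau\in[0,1]$. For $\lambda=\lambda_i$ the right side of (4.4) equals both $s_i+\lambda_iu_i$ and $s_{i+1}+\lambda_iu_{i+1}$. Hence $s\ge\tau s_i+(1-\tau)s_{i+1}$. Since $f_{u,s}(N)$ is nonincreasing in $s$ and convex in $(u,s)$, we obtain
$$f_{u,s}\le\tau f_{u_i,s_i}+(1-\tau)f_{u_{i+1},s_{i+1}}. \qquad\square$$

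Counterexamples with a prescribed kernel vector are familiar from [2]. We need to prescribe several vectors at once. When $b_0$ is large, neither $J$ nor the first $J$ vertices depend on $b_0$. Finite sequences will be padded with zeros.

**Lemma 4.3.** *Fix $a_0$, $(a_j,b_j)_{j=1}^L$, $q\in(0,1]$, and finitely many nonzero nonnegative finite sequences $g^{(i)}$. For all large $b_0$ there is a matrix $\Phi$ with the following property. For any $p\le q$ and $\theta\le 1$, a vector $\omega$ is $(p,\theta)$-admissible if and only if $D_\omega^\theta\big((g^{(i)})^{p/q}\big)>0$ for every $i$.*

*Proof.* Let $\ker\Phi$ be spanned by disjointly supported vectors $h^{(i)}$ such that $|h^{(i)}|^q$ is a rearrangement of $g^{(i)}$. The condition is clearly necessary. By Lemma 4.1, $D^\theta_\omega$ is a minimum of linear forms. Therefore
$$D_\omega^\theta\Big(\Big|\sum_it_ih^{(i)}\Big|^p\Big)\ge\sum_i|t_i|^pD_\omega^\theta\big(|h^{(i)}|^p\big),$$
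which proves sufficiency. □

We shall often specify a profile by integers $u_1>\dots>u_J\ge1$ and $u_1=s_1<\dots<s_J$ whose slopes $(s_{i+1}-s_i)/(u_i-u_{i+1})$ exceed $1$ and increase strictly. These are the first $J$ vertices of the profile
$$a_i=u_i-u_{i+1},\quad b_i=s_{i+1}-s_i\quad(1\le i<J),\qquad a_0=u_J,\quad b_0\text{ large}, \tag{4.5}$$
which has sparsity $u_1$.

### 4.2 Three reduction lemmas

In this subsection $\nu$ is a nonzero mixture, and each new mixture $\tilde\nu$ is independent of $g$.

For $\kappa>1$, let $j(i)$ be the smallest index $j$ with $\lfloor\log_\kappa u_j\rfloor=\lfloor\log_\kappa u_i\rfloor$. The map $i\mapsto j(i)$ takes at most $1+\log k/\log\kappa$ values. By (4.3), $j=j(i)$ satisfies
$$u_i\le u_j<\kappa u_i,\qquad s_j\le s_i,\qquad s_j+u_j\le s_i+u_i. \tag{4.6}$$

**Lemma 4.4.** *Let $0<\theta<\theta'\le1$. There is a mixture $\tilde\nu$ with at most $1+\log k/\log(\theta'/\theta)$ atoms such that $D^\theta_\nu(g)>0$ implies $D^{\theta'}_{\tilde\nu}(g)>0$.*

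*Proof.* Take $\kappa=\theta'/\theta$ and move each mass $\nu_i$ to $j(i)$. Then $R_{\tilde\nu}\ge R_\nu$ and $H_{\tilde\nu}\le\kappa H_\nu$, so $D^{\theta'}_{\tilde\nu}\ge\kappa D^\theta_\nu$. □

**Lemma 4.5.** *Let $0<r<1$. There is a mixture $\tilde\nu$ with at most $1+2\log k/\log(1/r)$ atoms such that $D^1_\nu(g)>0$ implies $D^1_{\tilde\nu}(g^r)>0$.*

*Proof.* Take $\kappa=r^{-1/2}$. For $N\ge0$ put
$$f_i(N)=(N-s_i)_+-\min\{N,u_i\},\qquad F=\sum_i\nu_if_i,$$
and let $f_i^\pm$ be the positive and negative parts of $f_i$. Each $f_i$ is negative on $(0,s_i+u_i)$, is nondecreasing on $[k,\infty)$, and equals $N-s_i-u_i$ for $N\ge s_i$. The convex function $F$ has a unique positive zero $N^*$, and $N^*>k$.

We treat the atoms in two ways, writing $j=j(i)$.

(I) If $s_i+u_i\le N^*$, replace the mass $\nu_i$ at $i$ by the same mass at $j$. By (4.6), $f_j\ge f_i$ on $[s_i,\infty)$ and $f_j\ge\kappa f_i$ on $[0,s_i]$. Thus
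$$f_j\ge f_i-(\kappa-1)f_i^- .$$

(II) If $s_i+u_i>N^*$, replace it by the mass $\nu_iu_i/u_j$ at $j$. On $[0,s_i]$ we have $(u_i/u_j)f_j\ge f_i$, and on $[s_i,\infty)$ we have $f_j\ge f_i$. Thus
$$(u_i/u_j)f_j\ge f_i-(1-\kappa^{-1})f_i^+ .$$

Let $\tilde\nu$ be the resulting mixture and $\widetilde F=\sum_i\tilde\nu_if_i$. We claim that
$$\widetilde F\ge\kappa F\ \text{ on }[0,N^*],\qquad \widetilde F\ge\kappa^{-1}F\ \text{ on }[N^*,\infty). \tag{4.7}$$

For $N\le N^*$, atoms of type (II) have $f_i^+(N)=0$. So it suffices to check that $\sum_{\rm(I)}\nu_if_i^-(N)\le-F(N)$. This is clear for $N\le k$, where all $f_i(N)\le0$. For $k\le N\le N^*$, write
$$-F(N)=\sum_i\nu_i\big(f_i(N^*)-f_i(N)\big).$$
Every difference is nonnegative, and those of type (I) are at least $f_i^-(N)$ because $f_i(N^*)\ge0$.

For $N\ge N^*$, atoms of type (I) have $f_i^-(N)=0$, and in the same way
$$F(N)=\sum_i\nu_i\big(f_i(N)-f_i(N^*)\big)\ge\sum_{\rm(II)}\nu_if_i^+(N).$$
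This proves (4.7).

Now let $D^1_\nu(g)>0$. Then $g$ has more than $N^*$ positive entries, and we may scale $g$ so that $N_g(t)>N^*$ exactly when $t<1$. The function $\varphi(t)=F(N_g(t))$ is nonnegative and nonincreasing on $(0,1)$, and nonpositive on $[1,\infty)$. By (4.1) and (4.7),
$$\begin{aligned}D^1_{\tilde\nu}(g^r)&\ge\kappa^{-1}\int_0^1\varphi(v^{1/r})\,dv+\kappa\int_1^\infty\varphi(t)\,rt^{r-1}\,dt\\&\ge\kappa^{-1}\int_0^1\varphi(t)\,dt+\kappa r\int_1^\infty\varphi(t)\,dt=\kappa^{-1}D^1_\nu(g)>0. \qquad\square\end{aligned}$$

The third reduction is the key to Theorem 3.3. It first merges all sets of very low accuracy, and then repairs the loss with a few extra atoms placed at doubly exponential scales.

**Lemma 4.6.** *Let $0<r<\gamma<1$ and $0<\theta<\theta'\le1$, and let $\nu$ have $M$ atoms. There is a mixture $\tilde\nu$ with at most*
$$\frac{\log\log(k+2)}{\log(1/\gamma)}+C\log\big(2+M+\log\log(k+2)\big) \tag{4.8}$$
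*atoms such that $D_\nu^\theta(g)>0$ implies $D^{\theta'}_{\tilde\nu}(g^r)>0$. Here $C$ depends only on $r,\gamma,\theta,\theta'$.*

*Proof.* Put $\mu_i=\nu_iu_i$, and scale $\nu$ so that $\sum_i\mu_i=1$. Let
$$\psi_i(N)=\frac{(N-s_i)_+}{u_i},\qquad B_\nu(N)=\sum_i\nu_i(N-s_i)_+=\sum_i\mu_i\psi_i(N),$$
so that $R_\nu(g)=\int_0^\infty B_\nu(N_g(t))\,dt$. The function $B$ is defined likewise for other mixtures.

Fix $\beta\in(r/\gamma,1)$, and set
$$\kappa=\Big(\frac{\theta'}{\theta}\Big)^{1/3},\qquad\sigma=\frac r{\beta\gamma}\in(r,1),\qquad c=\frac{(1-\beta)(1-\kappa^{-1})}{\theta},\qquad y_l=\exp(\gamma^{-l}-1).$$
Then $y_0=1$ and $y_{l+1}^{r/\beta}\le3y_l^\sigma$. Let $G$ be the least positive integer with $y_G^{1-\gamma}\ge\kappa k/(c\theta)$. Let $\Lambda\ge1$ be the least number with
$$\frac{3G}{\theta}\Big(\frac Mc\Big)^\sigma\Lambda^{\sigma-1}\le\kappa-1. \tag{4.9}$$
Thus $G\le\log\log(k+2)/\log(1/\gamma)+O(1)$ and $\log\Lambda=O(\log(2MG))$. Finally, put
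$$Z(N)=\sum_i\mu_i\big(\psi_i(N)-\Lambda\big)_+ .$$

*Step 1: merging.* We construct a mixture $\nu^0$ with at most $2+\log\Lambda/\log\kappa$ atoms such that
$$H_{\nu^0}\le H_\nu,\qquad B_{\nu^0}\ge\frac{B_\nu-Z}{\kappa},\qquad B_{\nu^0}\ge\frac{B_\nu}{\kappa k}. \tag{4.10}$$
Let $j^*$ be the first index with $\lambda_{j^*}\ge\Lambda$, or $j^*=J$ if there is none. Divide the polygon from vertex $1$ to vertex $j^*$ into maximal arcs on which $\lfloor\log_\kappa\lambda_i\rfloor$ is constant. There are at most $1+\log\Lambda/\log\kappa$ arcs. Masses at their endpoints and at $j^*$ stay in place.

Suppose that $i$ is interior to an arc with endpoints $j<j'$. Write $u_i=\tau u_j+(1-\tau)u_{j'}$, and move $\tau\nu_i$ to $j$ and $(1-\tau)\nu_i$ to $j'$. Since $H_u$ is concave in $u$, this does not increase $H_\nu$. Moreover,
$$\tau(N-s_j)_++(1-\tau)(N-s_{j'})_+\ge\kappa^{-1}(N-s_i)_+ . \tag{4.11}$$
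Indeed, (4.11) is trivial for $N\le s_i$. At $N=s_{j'}$ it follows from
$$\tau(s_{j'}-s_j)\ge\tau\lambda_j(u_j-u_{j'})=\lambda_j(u_i-u_{j'})\ge\kappa^{-1}(s_{j'}-s_i).$$
Both sides are affine on $[s_i,s_{j'}]$, and beyond $s_{j'}$ the left side has the larger slope.

Suppose that $i>j^*$. Replace the mass $\nu_i$ by the mass $\nu_iu_i/u_{j^*}$ at $j^*$. This does not increase $H_\nu$, because $H_u/u$ is nonincreasing in $u$. In $B_\nu$ it replaces $\mu_i\psi_i$ by $\mu_i\psi_{j^*}$. For $N\ge s_i$,
$$N-s_{j^*}\ge u_i\psi_i(N)+\Lambda(u_{j^*}-u_i).$$
Hence $\psi_{j^*}\ge\min\{\psi_i,\Lambda\}$ and $\psi_{j^*}\ge\psi_i/k$. Since $B_\nu-Z=\sum_i\mu_i\min\{\psi_i,\Lambda\}$, summing over $i$ gives (4.10).

*Step 2: extra atoms.* The function $Z$ vanishes at $0$, is continuous and unbounded, and is strictly increasing where it is positive. For $0\le l<G$, define $N_l$ by $Z(N_l)=cy_l$. Choose an atom $i_l$ of $\nu$ that contributes at least $cy_l/M$ to $Z(N_l)$, and put $\Psi_l=\psi_{i_l}(N_l)$. Then
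$$\Psi_l\ge\Lambda,\qquad1\le\frac1{\mu_{i_l}}\le\frac{M\Psi_l}{cy_l}. \tag{4.12}$$
Obtain $\tilde\nu$ from $\nu^0$ by adding, for each $l$, the mass $\xi_l/u_{i_l}$ at $i_l$, where
$$\xi_l=\frac{3y_l^\sigma}{\theta\Psi_l}.$$
The number of atoms is at most $G+2+\log\Lambda/\log\kappa$, which gives (4.8).

We claim that
$$B_{\tilde\nu}(N)\ge\theta^{-1}y^{r/\beta}\qquad\text{whenever }y=Z(N)/c\ge1. \tag{4.13}$$
If $y_l\le y<y_{l+1}$ with $l<G$, then $N\ge N_l$, and so
$$B_{\tilde\nu}(N)\ge\xi_l\Psi_l=3y_l^\sigma/\theta\ge y^{r/\beta}/\theta.$$
If $y\ge y_G$, then (4.10) and $B_\nu\ge Z$ give
$$B_{\tilde\nu}(N)\ge cy/(\kappa k)\ge y^\gamma/\theta\ge y^{r/\beta}/\theta.$$

*Step 3: the large entries.* Let $D^\theta_\nu(g)>0$, and scale $g$ so that $H_\nu(g)=1$. Let $\eta_i=H_{u_i}(g)/u_i$ be the mean of the $u_i$ largest entries. Then $\sum_i\mu_i\eta_i=1$, and so $\eta_i\le1/\mu_i$ at every atom.

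By Jensen's inequality, $H_{u_i}(g^r)/u_i\le\eta_i^r$ and
$$H_{\nu^0}(g^r)\le H_\nu(g^r)\le\sum_i\mu_i\eta_i^r\le1 .$$
By (4.12) and $r<\sigma<1$, the $l$-th extra mass contributes to $H_{\tilde\nu}(g^r)$ at most
$$\xi_l\,\mu_{i_l}^{-r}\le\frac{3y_l^\sigma}{\theta\Psi_l}\Big(\frac{M\Psi_l}{cy_l}\Big)^\sigma\le\frac3\theta\Big(\frac Mc\Big)^\sigma\Lambda^{\sigma-1}.$$
It follows from (4.9) that $H_{\tilde\nu}(g^r)\le\kappa$.

*Step 4: the small entries.* Since $\theta'=\kappa^3\theta$, it remains to prove
$$R_{\tilde\nu}(g^r)>\frac1{\kappa^2\theta}. \tag{4.14}$$
The $k$-th largest entry of $g$ is at most every $\eta_i$, and hence at most $1$. Thus $B_\nu(N_g(t))=0$ for $t\ge1$, and the hypothesis reads
$$\int_0^1B_\nu(N_g(t))\,dt>\frac1\theta .$$

Suppose first that $Z(N_g(t))\le ct^{-\beta}$ for all $t\in(0,1)$. Then $\int_0^1Z(N_g(t))\,dt\le(1-\kappa^{-1})/\theta$, and (4.10) gives $R_{\nu^0}(g)>1/(\kappa^2\theta)$. The entries of $g$ that occur in $R_{\nu^0}(g)$ are at most $1$. Therefore $R_{\tilde\nu}(g^r)\ge R_{\nu^0}(g)$, and (4.14) holds.

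Otherwise there is $t\in(0,1)$ with $y=Z(N_g(t))/c>t^{-\beta}$. By monotonicity and (4.13),
$$R_{\tilde\nu}(g^r)\ge t^rB_{\tilde\nu}(N_g(t))\ge\theta^{-1}t^ry^{r/\beta}>\theta^{-1},$$
and (4.14) holds again. □

### 4.3 Proof of Theorem 3.1

*Proof.* Part (a) follows from Lemmas 4.1 and 4.2.

For (b), choose an integer $\lambda^*$ larger than $1,\lambda_1,\dots,\lambda_{J-1}$, and let $N=s_J+\lambda^*u_J$. Define a nonincreasing sequence of length $N$ by
$$g^\circ_l=\begin{cases}\lambda^*,&1\le l\le u_J,\\ \lambda_i,&u_{i+1}<l\le u_i,\quad 1\le i<J,\\ 1,&u_1<l\le N.\end{cases}$$
By (4.3), $H_{u_i}(g^\circ)=N-s_i=R_{s_i}(g^\circ)$ for every $i\le J$. Applying Lemma 4.2 to weights in $\{0,1\}$, we get
$$R_{s(I)}(g^\circ)-H_{u(I)}(g^\circ)\le0\qquad\text{for every }I. \tag{4.15}$$

Obtain $g^{(i)}$ from $g^\circ$ by subtracting $\varepsilon$ at position $u_i$ and, if $i\ge2$, adding $\varepsilon$ at position $u_i+1$. For small $\varepsilon>0$ the sequence remains nonincreasing, because $g^\circ$ drops strictly after position $u_i$. No $R_s$ with $s\ge k$ changes. For $i\ge2$, the sum $H_u$ decreases by $\varepsilon$ at $u=u_i$ and is unchanged at all other integers. For $i=1$, it decreases by $\varepsilon$ exactly at the integers $u\ge u_1$.

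Take $\Phi$ from Lemma 4.3 with $q=p$. Since $D^1_\nu(g^{(i)})=\varepsilon\nu_i$, every mixture with $J$ atoms is $(p,1)$-admissible. Conversely, let $\omega$ be $(p,1)$-admissible. By (4.15), it has a layer with $u(I)=u_i$ for each $i\ge2$, and a layer with $u(I)\ge u_1$. These layers are distinct, so $\#\omega\ge J$.

Finally, $J(P)\le L+1\le k$. Equality holds for $L=k-1$, all $a_j=1$, $b_j=j+1$ for $j\ge1$, and $b_0$ large. □

### 4.4 Proof of Theorem 3.2

*Proof.* The upper bounds follow from Lemmas 4.1 and 4.2, combined with Lemma 4.4 for (a) and with Lemma 4.5, applied with $r=p/q$, for (b).

For the lower bounds we use the profile (4.5) and the matrix of Lemma 4.3. By Lemma 4.2, if every admissible mixture has at least $M_0$ atoms, then every admissible $\omega$ has $\#\omega\ge M_0/2$.

(a) Let $J=\lfloor\log_2k\rfloor+1$, let $X$ be a large integer, and put
$$u_i=2^{J-i},\qquad s_i=u_1+(2^i-2)X,\qquad\nu_i=\frac1{Ju_i},\qquad z_i=\frac{\theta\,2^iX}{2Ju_i}.$$
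The slopes increase, and for large $X$ the slopes and all $z_i$ exceed $1$. Let $g^{(i)}$ have length $s_i+2^iX$, with its first $u_1$ entries equal to $z_i$ and the others equal to $1$. Then $H_\nu(g^{(i)})=z_i$ and $\theta R_\nu(g^{(i)})\ge2z_i$. So $\nu$ is $(p,\theta)$-admissible.

Let $\tilde\nu$ be a $(p,1)$-admissible mixture with $M$ atoms, scaled so that the numbers $\tilde\mu_j=\tilde\nu_ju_j$ sum to $1$. We have $R_{s_j}(g^{(i)})=0$ for $j>i$, and $R_{s_j}(g^{(i)})\le2^{i+1}X$ for $j\le i$. Hence $R_{\tilde\nu}(g^{(i)})>z_i$ gives
$$\sum_{j\le i}\tilde\mu_j2^{j-i}>\frac\theta{4J}\qquad(1\le i\le J).$$
Taking square roots and summing over $i$, we find
$$\frac{\sqrt{\theta J}}2<\sum_j\sqrt{\tilde\mu_j}\sum_{i\ge j}2^{(j-i)/2}\le4\sqrt M .$$
Thus $M>\theta J/64$, which proves (a).

(b) Let $r=p/q$ and $J=\lfloor\log_8k\rfloor+1$, and put
$$d_i=2^{J-i},\qquad u_i=Jd_i^2,\qquad S=2u_1+d_1,\qquad s_i=S-d_i-u_i,\qquad\nu_i=\frac1{d_i}.$$
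Then $s_1=u_1\le8^{J-1}\le k$, and the slopes $1+1/(J(d_i+d_{i+1}))$ increase. Let $g^{(i)}$ have length $S$, with its first $u_i$ entries equal to $1+1/(3d_i)$ and the others equal to $1$. Summing two geometric series gives $\sum_j\min\{u_i,u_j\}/d_j<3Jd_i$. Therefore
$$D_\nu^1(g^{(i)})=J-\frac1{3d_i}\sum_j\frac{\min\{u_i,u_j\}}{d_j}>0,$$
and $\nu$ is $(q,1)$-admissible.

Let $\tilde\nu$ be a $(p,1)$-admissible mixture with $M$ atoms. We have $(1+y)^r-1\ge3ry/4$ for $0\le y\le1/3$. So $D^1_{\tilde\nu}((g^{(i)})^r)>0$ gives
$$\sum_j\tilde\nu_jd_j>\frac r{4d_i}\,\tilde\nu_iu_i=\frac{rJ}4\,\tilde\nu_id_i .$$
Summing over the atoms of $\tilde\nu$ yields $M>rJ/4$. Since $J>\frac13\log_2k$, this proves (b). □

### 4.5 Proof of Theorem 3.3

*Proof.* Let $r=p/q$.

*Upper bound.* Fix $\gamma\in(r,1)$. Choose $r_2\in(r,\gamma)$, put $r_1=r/r_2$, and choose $\theta<\theta_1<\theta_2<\theta'$. Start from a $(q,\theta)$-admissible vector and reduce it three times, using Lemma 4.1 at each stage.

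1. Lemmas 4.2 and 4.4 give a $(q,\theta_1)$-admissible mixture with $O(\log k)$ atoms.
2. Lemma 4.6, with $(r_1,\sqrt{r_1})$ in place of $(r,\gamma)$, gives an $(r_1q,\theta_2)$-admissible mixture with $O(\log\log k)$ atoms.
3. Lemma 4.6, with $(r_2,\gamma)$, gives a $(p,\theta')$-admissible mixture whose number of atoms is at most
$$\frac{\log\log k}{\log(1/\gamma)}+O(\log\log\log k).$$

The implied constants do not depend on the profile or on the matrix. Letting $k\to\infty$ and then $\gamma\downarrow r$ proves the upper bound.

*Lower bound.* The factor $2$ in Lemma 4.2 would spoil the constant, so we examine the layers directly. For $J\ge2$ define
$$\Delta=\frac2r\log_2\frac{2J}\theta,\qquad E_1=0,\qquad E_i=\Big\lceil\frac{E_{i-1}}r+\Delta\Big\rceil,\qquad K=2^{E_J},$$
and put
$$u_i=2^{-E_i}K,\qquad s_i=iK,\qquad\nu_i=\frac1{Ju_i},\qquad z_i=\frac{\theta\,2^{E_i}}{2J}.$$
Since $u_{i+1}\le u_i/2$, the slopes $K/(u_i-u_{i+1})$ exceed $1$ and increase strictly. The profile (4.5) has sparsity $K$, and $b_j\ge K$ for all $j$. For $i\ge2$, the choice of $\Delta$ gives
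$$z_i^r\ge2J\,2^{E_{i-1}}=\frac{2JK}{u_{i-1}}>1. \tag{4.16}$$

For $2\le i\le J$, let $g^{(i)}$ consist of $K$ entries equal to $z_i$ followed by $iK$ entries equal to $1$. Take $\Phi$ from Lemma 4.3. We have $H_\nu(g^{(i)})=z_i$ and $\theta R_\nu(g^{(i)})\ge\theta K/(Ju_i)=2z_i$. So $\nu$ is $(q,\theta)$-admissible.

Let $\omega$ be any $(p,1)$-admissible vector, and fix $i\ge2$. By (4.2), some layer $I$ of $\omega$ satisfies
$$\big((i+1)K-s(I)\big)_+>z_i^r\,u(I). \tag{4.17}$$
Since $s(I)\ge(1+|I|)K$, this forces $|I|\le i-1$. Suppose that some $j\in\{1,\dots,i-1\}$ is not in $I$. Then $u(I)\ge u_j-u_{j+1}\ge u_{i-1}/2$, so by (4.16) the right side of (4.17) is at least $JK$. The left side is at most $iK\le JK$, a contradiction. Hence $I=\{1,\dots,i-1\}$.

Thus $\omega$ has at least $J-1$ distinct layers, and
$$W(k;p,q,\theta)\ge J-1\qquad\text{whenever }k\ge K.$$
Finally, $E_J\le(\Delta+1)r^{-J}/(1-r)$, so $\log\log K\le J\log(1/r)+o(J)$. For any $\varepsilon\in(0,1)$ and all large $k$, we may therefore take $J=\lfloor(1-\varepsilon)\log\log k/\log(1/r)\rfloor$. This completes the proof. □
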